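\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
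\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Two-sided error bounds for Gaussian random projections at any overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection of a random vector by a Gaussian matrix is compared with a randomly centered Gaussian law, using a bounded test function fixed before the matrix is drawn. The largest $L_p$ error over such functions is determined up to universal constants, for every law of the vector, every projection dimension and every $p\ge2$. Bounded measurable and suitably normalized bounded Lipschitz test functions give errors of the same order. This yields the optimal form of a theorem of Wee and Tatikonda under thin-shell and overlap concentration, and a necessary and sufficient condition for convergence in growing dimension. In the Sherrington--Kirkpatrick model with $\beta<1/2$, the error for any number of cavity fields is $O(N^{-1/2})$ for a suitable centering.
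\end{abstract}

\section{Introduction}

Random low-dimensional images of a high-dimensional distribution tend to look Gaussian. This principle goes back to Sudakov \cite{Su} and to Diaconis and Freedman \cite{DF84}. It has been quantified in convex geometry and probability \cite{Me,BCG23,Kl} and in information theory \cite{Re}, and it underlies the cavity method for spin glasses \cite{Ta,Ch,Cha}.

Throughout, $x$ is a random vector in $\RR^N$ with expectation $\av{\cdot}$, and $x^1,x^2$ are independent copies of it. The $N\times k$ matrix $\Theta$ has iid $\cN(0,1/N)$ entries, and $\xi$ is standard Gaussian in $\RR^k$. The objects $x$, $\Theta$, $\xi$ are independent. Wee and Tatikonda \cite{WT} considered the thin-shell and overlap concentration hypotheses
\begin{align}
\av{\Big(\frac{|x|^2}{N}-\rho\Big)^2}\le c_1,\qquad \av{\Big(\frac{x^1\cdot x^2}{N}-q\Big)^2}\le c_2,\qquad 0\le q<\rho.
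\label{eq:hyp}
\end{align}
The first part of their main theorem states that, for even $p$ and for $\|g\|_{\Lip}\le L$, $\|g\|_\infty\le M$,
\begin{align}
\E_\Theta\Big|\av{g(\Theta^\top x)}-\E_\xi\, g\big(\Theta^\top\!\av{x}+\sqrt{\rho-q}\,\xi\big)\Big|^p\le K(p,\rho,q)\,kLM^{p-1}\big(\sqrt{c_1}+\sqrt{c_2}+N^{-1/2}\big),
\label{eq:WT}
\end{align}
with $c_2^{1/4}$ in place of $\sqrt{c_2}$ if $q=0$. In the typical case $c_1,c_2=O(1/N)$, this bounds the $L_p$ norm of the error by a multiple of $(k/\sqrt N)^{1/p}$. For the Sherrington--Kirkpatrick (SK) model at high temperature, with $k=1$ and smooth $g$, the much better bound $O(N^{-1/2})$ is known for each fixed $p$ \cite{Ta,Ch}.

We show that the better rate needs neither the model nor the smoothness. If \eqref{eq:hyp} holds with fixed $\rho,q$ and $c_1,c_2=O(1/N)$, then the $L_p$ norm of the error is $O((p+\sqrt k)/\sqrt N)$ for every measurable $g$ with $|g|\le1$. This is a consequence of a result with no hypotheses on $x$:
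\begin{center}
\emph{For every law of $x$, every $k\ge1$ and every $p\ge2$, the largest $L_p$ error over fixed test functions\\ with $|g|\le1$ is, up to universal constants, an explicit functional of trimmed moments of $x$.}
\end{center}

\paragraph{Organization.} Section \ref{sec:main} contains the statements, Section \ref{sec:outline} the ideas of the proofs, and Section \ref{sec:background} the relation to earlier work. The upper bound is proved in Section \ref{sec:upper}, from two lemmas established in Appendix \ref{sec:app}. Section \ref{sec:examples} gives examples, and Section \ref{sec:lower} proves the matching lower bound.

\subsection{Main results}\label{sec:main}

Fix a center $m\in\RR^N$ and a scale $\sigma>0$. The case in \eqref{eq:WT} is $m=\av x$, $\sigma^2=\rho-q$. For a bounded Borel function $g$ on $\RR^k$, put
\[
D_g:=\av{g(\Theta^\top x)}-\E_\xi\, g(\Theta^\top m+\sigma\xi).
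\]
With $\|\cdot\|_p$ denoting the $L_p$ norm over $\Theta$, and with suprema over real $g$, define
\[
\Delta_p:=\sup_{\|g\|_\infty\le1}\|D_g\|_p,\qquad
\Delta_p^{\BL}:=\sup_{\|g\|_\infty\le1,\ \|g\|_{\Lip}\le1/\sigma}\|D_g\|_p .
\]
The supremum of $\|D_g\|_p$ over the class in \eqref{eq:WT} lies between $(M\wedge\sigma L)\Delta_p^{\BL}$ and $M\Delta_p$.

Let $\tau:=1+|m|^2/(\sigma^2N)$, and consider the following functions of $x$:
\begin{align}
w:=\frac{x-m}{\sigma\sqrt N},\qquad A:=\sqrt{p\wedge k}\,\big(|w|^2-1\big),\qquad B:=\sqrt{\frac k\tau}\,\Big(\frac{|x|^2}{\sigma^2N}-\tau\Big).
\label{eq:wAB}
\end{align}
Thus $A$ measures the deviation of $x$ from a sphere around $m$, and $B$ its deviation from a sphere around the origin. Only the second is magnified without limit as $k$ grows.

\begin{definition}
A \emph{weight} is a Borel function $h:\RR^N\to[0,1]$ with bounded support. Writing $h$ for $h(x)$ and $S_h:=\av{h\,ww^\top}$, set
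\begin{align}
\cE_p(h):=\av{1-h}+\av{h(A^2+B^2)}+|\av{hA}|+|\av{hB}|+\sqrt p\,|\av{hw}|+\sqrt p\,\|S_h\|_{\HS}+p\,\|S_h\|_{\op},
\label{eq:E}
\end{align}
and let $\cE_p$ be the infimum of $\cE_p(h)$ over all weights.
\end{definition}

A weight discards part of the law of $x$, at the price of the discarded mass. If $\av{|x|^4}<\infty$, then $\cE_p\le\cE_p(1)$ by dominated convergence. The overlap enters through the identities
\begin{align}
|\av{hw}|^2=\av{h(x^1)h(x^2)\,w^1\cdot w^2},\qquad \|S_h\|_{\HS}^2=\av{h(x^1)h(x^2)\,(w^1\cdot w^2)^2}.
\label{eq:replica}
\end{align}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all integers $N,k\ge1$, every law of $x$ on $\RR^N$, every $m\in\RR^N$, every $\sigma>0$ and every real $p\ge2$,
\[
c\,\cE_p\le\Delta_p^{\BL}\le\Delta_p\le C\,\cE_p .
\]
\end{theorem}

Under \eqref{eq:hyp}, taking $h=1$ gives the following bounds.

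\begin{corollary}\label{cor:rates}
Assume \eqref{eq:hyp}, let $\sigma^2=\rho-q$ and $p\ge2$, and put
\[
\delta:=\frac{\sqrt{(p\wedge k)c_1}+p\sqrt{c_2}}{\rho-q}.
\]
\begin{enumerate}
\item If $m=\av x$, then
\begin{align}
\Delta_p\le C\min\bigg\{1,\ \delta+\sqrt{\frac{k(c_1+c_2)}{\rho(\rho-q)}}\bigg\}.
\label{eq:rate1}
\end{align}
This is optimal: given $\rho,q,k,p$ and $c_1\ge0$, $c_2>0$, for all large $N$ there is a law satisfying \eqref{eq:hyp} for which $\Delta_p^{\BL}$ is at least $c$ times this minimum.

\item Let $n=\av x/|\av x|$, or any unit vector if $\av x=0$. Let $m=\sqrt{qN}\,n$, so that $\Theta^\top m=\sqrt q\,z$ for the standard Gaussian vector $z:=\sqrt N\,\Theta^\top n$. Then
\begin{align}
\Delta_p\le C\bigg(\delta+\sqrt{\frac{kc_1}{\rho(\rho-q)}}+\frac{\sqrt p\,\mu}{\sqrt{\rho-q}}\bigg),\qquad \mu:=\bigg|\frac{|\av x|}{\sqrt N}-\sqrt q\,\bigg|.
\label{eq:rate2}
\end{align}
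Here $\mu\le c_2^{1/4}$, and $\mu\le\sqrt{c_2/q}$ if $q>0$.
\end{enumerate}
\end{corollary}

If $c_1=0$, as for Ising or spherical spins, the bound \eqref{eq:rate2} does not depend on $k$. The bound \eqref{eq:rate1} implies \eqref{eq:WT}, including its dependence on $L$: use $\E|D_g|^p\le(M\Delta_p)^{p-1}\|D_g\|_p$ and the crude estimate $\|D_g\|_p\le CL\sqrt{pk(\rho+\sqrt{c_1})}$.

\begin{remark}
The second part of the main theorem of \cite{WT} uses the center $\sqrt q\,z$ with $z$ independent of $\Theta$. For $q>0$ that formulation needs a correction. Indeed, for $g(y)=\sin y_1$ the mean square error is then at least $e^{-(\rho-q)}\Var\sin(\sqrt q\,z_1)$, which is positive and independent of $N$. The coupling in Corollary \ref{cor:rates}(2) supplies the correction.
\end{remark}

The lower bound in Theorem \ref{thm:main} is a quantitative converse. It leads to a criterion in which $k$ may grow at any speed.

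\begin{corollary}\label{cor:iff}
Let $k$, $m$, $\sigma$ and the law of $x$ depend on $N$. As $N\to\infty$, the following are equivalent.
\begin{enumerate}
\item $\sup\{\E_\Theta|D_g|:\|g\|_\infty\le1,\ \|g\|_{\Lip}\le1/\sigma\}\to0$.
\item $\Delta_p\to0$ for every fixed $p\ge2$.
\item $|w|^2\to1$, $w^1\cdot w^2\to0$ and $B\to0$, all in probability.
\end{enumerate}
\end{corollary}

Since the constants are universal, the bounds apply conditionally when $\av\cdot$ is a random Gibbs measure whose disorder is independent of $\Theta$; see Example \ref{ex:SK}.

\subsection{Outline of proofs}\label{sec:outline}

For the upper bound, we condition on the projection of the direction of $m$. This splits $D_g$ into a conditional mean and a fluctuation.

To bound the fluctuation, we run the Gaussian matrix as a Brownian motion and apply It\^o's formula twice. For measurable $g$, the second derivatives of its heat flow blow up at the terminal time, too fast to be bounded pointwise and then integrated. We show instead that each of the relevant square functions is bounded by a constant plus a martingale whose quadratic variation is controlled by that same square function. This closes the estimate without any loss in $k$.

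For the conditional mean, we need a Taylor expansion in two scalar parameters of $x$. Differentiating the Gaussian density directly costs a factor $\sqrt k$ in each direction. However, a change of parameters that preserves $|x|$ can be realized by the Ornstein--Uhlenbeck semigroup. The complex contractivity of this semigroup replaces $\sqrt k$ by $\sqrt p$ in that direction, which explains the two scalings in \eqref{eq:wAB}.

For the lower bound, minimax duality turns the infimum over weights into a supremum of averages of truncated functions of $x$. Three families of test functions bound these averages. Plane waves, under a tilted law of $\Theta$, detect linear and quadratic forms in $w$. Periodic products with a random phase detect $A$. Complex Gaussian functions detect $B$.

\subsection{Further background}\label{sec:background}

\paragraph{Relation to other results.}
\begin{itemize}
\item The closest work is \cite{WT}, from which we take the problem and the measure of error. It uses replicas and Stein's method, and also gives a qualitative converse for fixed $k$. Model-specific theorems for cavity fields are due to Talagrand \cite[Theorem 1.7.11]{Ta}, Chen \cite{Ch} and Chatterjee \cite{Cha} for the SK model, and to Chen and Fierro \cite{CF} for the Ghatak--Sherrington model. The smooth test functions in \cite{Ta,Ch} may be unbounded, so neither their class nor ours contains the other. We know of no earlier two-sided estimate of $\Delta_p$ or $\Delta_p^{\BL}$ for general laws.

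\item At zero overlap, much of the literature bounds a distance between the conditional law and a Gaussian, so that $g$ may depend on $\Theta$. See Meckes \cite{Me} for the bounded Lipschitz distance, Reeves \cite{Re} for the Wasserstein distance, and \cite{BCG23} for $k=1$. That is a different quantity, which we do not estimate. Without further structure it requires $k$ to be at most of order $\log N/\log\log N$ \cite{Me}, and for discrete $x$ its version with all measurable $g$ is never small.

\item For isotropic log-concave $x$ and a direction uniform on the sphere, Klartag \cite{Kl} obtains the rate $1/N$ in Kolmogorov distance. Gaussian matrices do not allow such a rate. Since $\|S_h\|_{\HS}\ge\Tr S_h/\sqrt N$, every law satisfies
\begin{align}
\cE_p\ge\av{1\wedge\big(A^2+\sqrt{p/N}\,|w|^2\big)}\ge\tfrac14\big(1\wedge\sqrt{p/N}\big).
\label{eq:floor}
\end{align}
\end{itemize}

\paragraph{Comparison to existing proof techniques.}
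Gaussian concentration bounds the fluctuation of $\av{g(\Theta^\top x)}$, for centered $x$, by a multiple of $\|g\|_{\Lip}(p\|\Cov x\|_{\op}/N)^{1/2}$. Under \eqref{eq:hyp} this can be of order $c_2^{1/4}$. Gaining by a second differentiation is the idea of second-order concentration \cite{AW,BCG17}, whose standard forms assume a bounded Hessian. Lemma \ref{lem:conc} has the shape of the Hanson--Wright inequality \cite{HW}, and its proof starts from the Brownian approach to Gaussian concentration \cite{CIS}. Complex contractivity is due to Weissler \cite{We} and Epperson \cite{Ep}. The infimum over weights is modeled on the $K$-functional that describes Rademacher sums \cite{MS,Hi}. Characteristic functions were used for qualitative converses in \cite{DZ,WT}.

\subsection{Notation}\label{sec:notation}

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $p'=p/(p-1)$.

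Replacing $x,m,g$ by $x/\sigma,m/\sigma,g(\sigma\,\cdot)$, we take $\sigma=1$ in all proofs. Let $G:=\sqrt N\,\Theta^\top$, a standard Gaussian $k\times N$ matrix, and let $u:=x/\sqrt N$. Write $m/\sqrt N=rn$ with $r\ge0$ and $|n|=1$, so that $u=rn+w$ and $\tau=1+r^2$. Put $Z:=Gn$ and
\begin{align}
\eta:=w\cdot n,\quad w_\perp:=w-\eta n,\quad a:=|w|^2-1,\quad b:=|u|^2-\tau=a+2r\eta,\quad s:=|w_\perp|^2=1+a-\eta^2 .
\label{eq:coords}
\end{align}
Let $P_tf(y):=\E f(y+\sqrt t\,\xi)$ be the heat semigroup on $\RR^k$. Then $D_g=\av{g(Gu)}-P_1g(rZ)$.

Two elementary inequalities will be used repeatedly. If $|f|\le1$, Bessel's inequality for the Hermite polynomials of degree at most two gives
\begin{align}
(P_tf)^2+t|\nabla P_tf|^2+\tfrac12t^2\|\nabla^2P_tf\|_{\HS}^2\le1.
\label{eq:bessel}
\end{align}
If $\zeta$ and $v$ are vector-valued functions in $L_2(\nu)$, then
\begin{align}
\Big\|\int\zeta v^\top\ud\nu\Big\|_{\HS}^2\le\Big\|\int vv^\top\ud\nu\Big\|_{\op}\int|\zeta|^2\ud\nu.
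\label{eq:lin}
\end{align}
This follows by applying Cauchy--Schwarz to $\int\zeta\cdot Mv\ud\nu$ for matrices $M$ with $\|M\|_{\HS}=1$.

\section{Proof of the upper bound in Theorem \ref{thm:main}}\label{sec:upper}

\subsection{Estimates for the fluctuation and the conditional mean}

The two lemmas below are proved in Appendix \ref{sec:app}.

\begin{lemma}[Fluctuation]\label{lem:conc}
Let $\nu$ be a finite measure. Let $v=v_x\in\RR^N$ and $f_x:\RR^k\to[-1,1]$ be jointly measurable, with $1/2\le|v_x|^2\le2$ for $\nu$-a.e.\ $x$. Put
\[
F:=\int f_x(Gv)\ud\nu,\qquad S:=\int vv^\top\ud\nu,\qquad V_0:=\int\nabla P_{|v|^2}f_x(0)\,v^\top\ud\nu .
\]
Then, for $p\ge2$,
\[
\|F-\E F\|_p\le C\big(\sqrt p\,\|V_0\|_{\HS}+\sqrt p\,\|S\|_{\HS}+p\,\|S\|_{\op}\big).
\]
\end{lemma}

In the next lemma $(\eta,a)$ are free parameters, with $b=a+2r\eta$ and $s=1+a-\eta^2$. Define the injective linear map
\[
Y=Y(\eta,a):=\big(\sqrt p\,\eta,\ \sqrt{p\wedge k}\,a,\ \sqrt{k/\tau}\,b\big).
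\]
When $(\eta,a)$ comes from $x$ through \eqref{eq:coords}, we have $Y=(\sqrt p\,\eta,A,B)$.

\begin{lemma}[Conditional mean]\label{lem:taylor}
There is a universal $\epsilon_0\in(0,1/4]$ with the following property. Let $p\ge2$ and $|g|\le1$, and consider the $\RR^{1+k}$-valued random variable
\[
\Psi(\eta,a):=(P_sg,\nabla P_sg)\big((r+\eta)Z\big).
\]
There is a linear map $\Lambda$ from $\RR^2$ to $L_p$, with $\|\Lambda(\eta,a)\|_p\le C|Y|$, such that
\[
\|\Psi(\eta,a)-\Psi(0,0)-\Lambda(\eta,a)\|_p\le C|Y|^2\qquad\text{whenever }|Y|\le\epsilon_0 .
\]
\end{lemma}

\subsection{Proof that $\Delta_p\le C\cE_p$}

Fix $g$ with $|g|\le1$ and a weight $h$. Since $\av{h\eta^2}\le\|S_h\|_{\op}$ and $|\av{h\eta}|\le|\av{hw}|$,
\begin{align}
\av{h|Y|^2}+|\av{hY}|\le\cE_p(h).
\label{eq:Ybound}
\end{align}

\textbf{Step 1} (Restricting the weight). Let $h':=h\mathbf 1\{|Y|\le\epsilon_0\}$. By \eqref{eq:Ybound}, $\av{h-h'}\le\epsilon_0^{-2}\cE_p(h)$. By Cauchy--Schwarz and \eqref{eq:lin}, each of
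\[
|\av{(h-h')A}|^2,\qquad|\av{(h-h')B}|^2,\qquad p\,|\av{(h-h')w}|^2
\]
is at most $\av{h-h'}\cE_p(h)$. Also $0\preceq S_{h'}\preceq S_h$, so neither norm of this matrix increases. Hence $\cE_p(h')\le C\cE_p(h)$. We may therefore assume that $|Y|\le\epsilon_0$ wherever $h>0$. In particular $1/2\le s\le2$ there.

Now write $D_g=D^{(1)}+D^{(2)}+D^{(3)}$, where
\begin{align*}
D^{(1)}&:=\av{(1-h)\big(g(Gu)-P_1g(rZ)\big)},\\
D^{(2)}&:=\av{h\big(P_sg((r+\eta)Z)-P_1g(rZ)\big)},\\
D^{(3)}&:=\av{h\big(g(Gu)-P_sg((r+\eta)Z)\big)}.
\end{align*}

\textbf{Step 2} (The first two terms). Clearly $|D^{(1)}|\le2\av{1-h}$. Lemma \ref{lem:taylor}, the linearity of $\Lambda$ and Minkowski's inequality give
\[
\|D^{(2)}\|_p\le\|\Lambda(\av{h\eta},\av{ha})\|_p+C\av{h|Y|^2}\le C|\av{hY}|+C\av{h|Y|^2}\le C\cE_p(h).
\]

\textbf{Step 3} (The third term). We have $Gu=(r+\eta)Z+Gw_\perp$, and the restriction of $G$ to $n^\perp$ is independent of $Z$. Conditionally on $Z$, apply Lemma \ref{lem:conc} with $\nu=\av{h\,\cdot\,}$, $v=w_\perp$ and $f_x(y)=g((r+\eta)Z+y)$. Then $F-\E F$ is $D^{(3)}$. The matrix $S$ is the compression of $S_h$ to $n^\perp$, so its norms are at most those of $S_h$. Moreover,
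\[
V_0=\nabla P_1g(rZ)\av{hw_\perp}^\top+\av{h\,\zeta w_\perp^\top},\qquad \zeta:=\nabla P_sg((r+\eta)Z)-\nabla P_1g(rZ).
\]
By \eqref{eq:bessel} and \eqref{eq:lin}, $\|V_0\|_{\HS}\le|\av{hw}|+\|S_h\|_{\op}^{1/2}\av{h|\zeta|^2}^{1/2}$. Lemma \ref{lem:taylor} gives $\|\zeta\|_p\le C|Y|$ wherever $h>0$. Minkowski's inequality in $L_{p/2}$ then yields
\[
\sqrt p\,\big\|\|V_0\|_{\HS}\big\|_p\le\sqrt p\,|\av{hw}|+C\big(p\|S_h\|_{\op}\big)^{1/2}\av{h|Y|^2}^{1/2}\le C\cE_p(h).
\]
Taking the $L_p$ norm over $Z$ of the conditional estimate, we obtain $\|D^{(3)}\|_p\le C\cE_p(h)$. Thus $\|D_g\|_p\le C\cE_p(h)$ for all $g$ and $h$. \qed

\subsection{Proof of the bounds in Corollary \ref{cor:rates}}

The bounds are invariant under rescaling, so let $\sigma^2=\rho-q=1$. As $\Delta_p\le2$, in each part we may assume that the expression multiplying $C$ is at most $1/2$. In particular $\sqrt{c_2}\le1/2$. With $\bar u:=\av u$ and $\Sigma:=\Cov u$,
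\begin{align}
(|\bar u|^2-q)^2+2\bar u^\top\Sigma\bar u+\|\Sigma\|_{\HS}^2=\av{(u^1\cdot u^2-q)^2}\le c_2 .
\label{eq:overlap}
\end{align}
Since $x$ has four moments,
\begin{align}
\cE_p\le\av{A^2}+\av{B^2}+\av{A^2}^{1/2}+\av{B^2}^{1/2}+\sqrt p\,|\av w|+2p\,\big\|\av{ww^\top}\big\|_{\HS}.
\label{eq:h1}
\end{align}

In part 1 we have $\av w=0$, $\av{ww^\top}=\Sigma$, $\tau=\rho+(|\bar u|^2-q)\ge\rho/2$, and
\[
b=(|u|^2-\rho)-(|\bar u|^2-q),\qquad a=b-2\bar u\cdot w .
\]
By \eqref{eq:overlap}, $\av{a^2}+\av{b^2}\le C(c_1+c_2)$. Substituting in \eqref{eq:h1} gives \eqref{eq:rate1}. Optimality is shown in Example \ref{ex:sharp}.

In part 2 we have $\mu(|\bar u|+\sqrt q)=\big||\bar u|^2-q\big|\le\sqrt{c_2}$, which gives both bounds on $\mu$. Now $\tau=\rho$, $b=|u|^2-\rho$ and $a=b-2\sqrt q\,\eta$. By \eqref{eq:overlap},
\[
q\av{\eta^2}=q\,n^\top\Sigma n+q\mu^2\le(|\bar u|^2+\sqrt{c_2})\,n^\top\Sigma n+c_2\le3c_2 .
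\]
Hence $\av{b^2}\le c_1$ and $\av{a^2}\le C(c_1+c_2)$. Finally $|\av w|=\mu$ and $\|\av{ww^\top}\|_{\HS}\le\|\Sigma\|_{\HS}+\mu^2\le2\sqrt{c_2}$. Substituting in \eqref{eq:h1} gives \eqref{eq:rate2}. \qed

\section{Examples}\label{sec:examples}

\begin{example}[Optimality of \eqref{eq:rate1}]\label{ex:sharp}
By scaling, take $\rho-q=1$. Let $e_1,\dots,e_N$ be the standard basis, let $\varsigma$ be a symmetric sign, and let $y$ be independent and uniform on the unit sphere of $\{e_1,e_2\}^\perp$. Put
\[
\frac{x}{\sqrt N}=\sqrt{q+\epsilon_2}\;e_1+\sqrt{\epsilon_2}\;\varsigma e_2+\sqrt{1+\epsilon_1-2\epsilon_2}\;y,
\]
where $(\epsilon_1,\epsilon_2)$ is either $(\sqrt{c_1},0)$ or $(0,\frac12(1\wedge\sqrt{c_2}))$. Then $|x|^2/N=\rho+\epsilon_1$, and the left side of \eqref{eq:overlap} tends to $2\epsilon_2^2<c_2$ as $N\to\infty$. So \eqref{eq:hyp} holds for large $N$.

With $m=\av x$, we have $a=b=\epsilon_1-\epsilon_2$ and $\tau=\rho+\epsilon_2\le2\rho$. Also $\|S_h\|_{\op}\ge\epsilon_2\av h$ for every weight. Since $A$ and $B$ are constant,
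\[
\cE_p(h)\ge1-\av h+\av h\big(|A|+|B|+p\epsilon_2\big)\ge1\wedge\Big(|\epsilon_1-\epsilon_2|\big(\sqrt{p\wedge k}+\sqrt{k/(2\rho)}\big)+p\epsilon_2\Big).
\]
The first choice of $(\epsilon_1,\epsilon_2)$ produces the terms of \eqref{eq:rate1} that involve $c_1$, and the second produces those that involve $c_2$. By Theorem \ref{thm:main}, one of the two laws proves the optimality claim.
\end{example}

\begin{example}[Independent coordinates]
Let $x_1,\dots,x_N$ be iid from a fixed law with variance $\sigma^2>0$ and finite fourth moment, and let $m=\av x$. With constants depending only on that law, for all $N,k\ge1$ and $p\ge2$,
\begin{align}
\Delta_p\asymp\Delta_p^{\BL}\asymp
\begin{cases}
1\wedge\big(\sqrt{p/N}+k/N\big)&\text{if $|x_1|$ is not a.s.\ constant},\\
1\wedge\sqrt{p/N}&\text{if $|x_1|$ is a.s.\ constant}.
\end{cases}
\label{eq:iid}
\end{align}
Indeed, $w,A,B$ are centered, $\av{ww^\top}=I/N$, $\av{A^2}=O(p/N)$ and $\av{B^2}=O(k/N)$. In the second case $B=0$. Taking $h=1$ gives the upper bounds.

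For the lower bounds, use \eqref{eq:floor} and $\cE_p\ge\av{1\wedge B^2}\ge(1\wedge k/N)\av{1\wedge NB^2/k}$. In the first case the last factor does not depend on $k$, is positive for each $N$, and has a positive limit by the central limit theorem.

So for fixed $p$, the error in the first case vanishes exactly when $k=o(N)$, whereas \eqref{eq:WT} requires $k=o(\sqrt N)$. The term $k/N$ is the rate familiar from marginals of the sphere \cite{DF87}.
\end{example}

\begin{example}[Arbitrarily many cavity fields in the SK model]\label{ex:SK}
Let $\av\cdot$ be the measure on $\{\pm1\}^N$ proportional to
\[
\exp\Big(\frac\beta{\sqrt N}\sum_{i<j}J_{ij}x_ix_j+H\sum_ix_i\Big),
\]
where the $J_{ij}$ are iid standard Gaussians independent of $\Theta$, with expectation $\E_{\rm d}$. The coordinates of $\Theta^\top x$ are $k$ cavity fields. Let $0\le\beta<1/2$, and let $q$ solve $q=\E\tanh^2(\beta\sqrt q\,\xi_1+H)$. By \cite[Theorem 1.4.1]{Ta}, there is $t>0$ such that $\E_{\rm d}\av{\exp(tN(x^1\cdot x^2/N-q)^2)}$ is bounded in $N$.

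For each disorder, \eqref{eq:hyp} holds with $\rho=1$, $c_1=0$ and $c_2=\av{(x^1\cdot x^2/N-q)^2}$. By Jensen's inequality, $(\E_{\rm d}c_2^{p/2})^{1/p}\le K\sqrt{p/N}$, where $K$ denotes a constant depending only on $\beta$ and $H$. If $H\ne0$, then $q>0$ and $\mu\le\sqrt{c_2/q}$. If $H=0$, then $q=0$ and $\av x=0$, so $\mu=0$. With $z$ as in Corollary \ref{cor:rates}(2), we conclude that
\[
\Big(\E_{\rm d}\E_\Theta\Big|\av{g(\Theta^\top x)}-\E_\xi\, g\big(\sqrt q\,z+\sqrt{1-q}\,\xi\big)\Big|^p\Big)^{1/p}\le\frac{Kp^{3/2}}{\sqrt N}
\]
for all $k\ge1$, all $p\ge2$ and all Borel $g$ with $|g|\le1$. For the center $\Theta^\top\!\av x$, the bound \eqref{eq:rate1} gives $K\sqrt p\,(p+\sqrt k)/\sqrt N$ instead.
\end{example}

\section{Proof of the converse}\label{sec:lower}

We now prove $\cE_p\le C\Delta$, where $\Delta:=\Delta_p^{\BL}$. If $g$ is complex-valued with $|g|\le1$ and $\|g\|_{\Lip}\le1$, then $\|D_g\|_p\le2\Delta$. By H\"older's inequality,
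\begin{align}
|\E[\Xi D_g]|\le2\|\Xi\|_{p'}\,\Delta
\label{eq:test}
\end{align}
for every random variable $\Xi$. This remains true if $g$ and $\Xi$ also depend on an auxiliary random variable independent of $G$.

For a real function $X$ of $x$, put
\[
[X]:=\av{X^2\wedge1}+|\av{\sin X}|.
\]

\begin{lemma}\label{lem:calc}
Let $X,X_1,X_2$ be real functions of $x$, and let $U$ be a complex function of $x$.
\begin{enumerate}
\item[(a)] Suppose that $|U-\alpha_1X_1-\alpha_2X_2|\le K(X_1^2+X_2^2)$ whenever $|X_1|,|X_2|\le1/K$, for constants $K\ge1$ and $|\alpha_i|\le K$. If $|U|\le K$, then $|\av U|+\av{|U|^2}\le C_K([X_1]+[X_2])$. If $U$ is real, bounded or not, then $[U]\le C_K([X_1]+[X_2])$.
\item[(b)] If $|\av{e^{iX}(1+U)}-1|$, $|\av U|$ and $\av{|U|^2}$ are all at most $\epsilon$, then $|\av{e^{iX}}-1|\le6\epsilon$.
\item[(c)] $[X]\le C\sup_{0\le t\le1}|\av{e^{itX}}-1|$.
\end{enumerate}
\end{lemma}

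\begin{proof}
(a) In the first case, $|U-\sum\alpha_i\sin X_i|+|U|^2\le C_K\sum(X_i^2\wedge1)$ pointwise. In the second case, the same bound holds for $|\sin U-\sum\alpha_i\sin X_i|+U^2\wedge1$. Now average.

(b) Let $y:=|\av{e^{iX}}-1|$, so that $\av{|e^{iX}-1|^2}\le2y$. The identity $e^{iX}(1+U)-1=(e^{iX}-1)+U+(e^{iX}-1)U$ gives $y\le2\epsilon+\sqrt{2y\epsilon}\le3\epsilon+y/2$.

(c) Take imaginary parts at $t=1$, and use $\int_0^1(1-\cos tX)\ud t\ge c(X^2\wedge1)$.
\end{proof}

In every use of (a) below, $K$ is universal. Call a positive semidefinite $N\times N$ matrix $V$ \emph{admissible} if $\Tr V\le p$ or $\|V\|_{\HS}^2\le p$.

\begin{lemma}[Plane waves]\label{lem:plane}
For $|v|\le\sqrt p$ and admissible $V$, we have $[a]+[v\cdot w]+\av{(w^\top Vw)\wedge1}\le C\Delta$.
\end{lemma}

\begin{proof}
We first show that the densities of $\cN(v,I)$ and $\cN(0,I+V/4)$ with respect to $\cN(0,I)$ have $L_{p'}$ norm at most $C$. Put $\epsilon:=p'-1\le2/p$. The first norm is $\exp(\epsilon|v|^2/2)\le e$. The eigenvalues $\nu_i$ of $V/4$ are at most $p/4$, so $\epsilon\nu_i\le1/2$. A Gaussian integration shows that the logarithm of the $p'$-th moment of the second density is
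\[
-\frac12\sum_i\big(\epsilon\log(1+\nu_i)+\log(1-\epsilon\nu_i)\big)\le\frac\epsilon2\sum_i\big(\nu_i-\log(1+\nu_i)+\epsilon\nu_i^2\big)\le\epsilon\sum_i\nu_i\wedge\nu_i^2\le2 .
\]

Take $g(y)=e^{ity_1}$ with $0\le t\le1$. If $\gamma$ is the first row of $G$, then $D_g=e^{itrZ_1}(\av{e^{it\gamma\cdot w}}-e^{-t^2/2})$. In \eqref{eq:test}, let $\Xi$ be $e^{-itrZ_1}$ times one of the above densities evaluated at $\gamma$. This gives
\begin{align}
\Big|\av{e^{itv\cdot w-t^2a/2}}-1\Big|\le C\Delta,\qquad\Big|\av{e^{-a/2-w^\top Vw/8}}-1\Big|\le C\Delta .
\label{eq:tilt}
\end{align}

Let $X:=e^{-a/4}-1$, so that $X^2=(e^{-a/2}-1)-2X$. The first inequality in \eqref{eq:tilt}, with $v=0$ and $t^2\in\{1/2,1\}$, gives $|\av X|+\av{X^2}\le C\Delta$. Hence $[X]\le C\Delta$. Since $a=-4\log(1+X)$, Lemma \ref{lem:calc}(a) gives $[a]\le C\Delta$.

The function $U:=e^{-a/2}-1$ is bounded because $a\ge-1$, so $|\av U|+\av{U^2}\le C\Delta$ by Lemma \ref{lem:calc}(a). By \eqref{eq:tilt} and Lemma \ref{lem:calc}(b), $|\av{e^{iv\cdot w}}-1|\le C\Delta$ for all $|v|\le\sqrt p$. Part (c) then gives $[v\cdot w]\le C\Delta$.

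Finally, \eqref{eq:tilt} shows that $\av{e^{-a/2}(1-e^{-w^\top Vw/8})}\le C\Delta$. The integrand is nonnegative, and it is at least $c((w^\top Vw)\wedge1)$ when $a\le1$. The event $a>1$ has probability at most $[a]$.
\end{proof}

\begin{lemma}[Periodic products]\label{lem:A}
We have $[A]\le C\Delta$.
\end{lemma}

\begin{proof}
Let $j:=\lfloor p\wedge k\rfloor$, $0<t\le1$ and $\epsilon:=t/(10\sqrt j)$. Let $\omega$ be uniform on $[0,2\pi]^j$ and independent of $G$, and put $\vartheta_l:=rZ_l+\omega_l$. Modulo $2\pi$, the $\vartheta_l$ are iid uniform and independent of $G$. Take
\[
g(y):=\exp\Big(i\epsilon\sum_{l\le j}\cos(y_l+\omega_l)\Big),\qquad\Xi:=\prod_{l\le j}(1+\cos\vartheta_l)\exp\big(-i\epsilon e^{-1/2}\cos\vartheta_l\big).
\]
Then $\|g\|_{\Lip}\le1$. Also $\E|\Xi|=1$ and $|\Xi|\le2^j$, so $\|\Xi\|_{p'}\le2^{j/p}\le2$. Since $(Gu)_l+\omega_l=\vartheta_l+(Gw)_l$, the inequality \eqref{eq:test} becomes
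\begin{align}
\big|\av{\varphi(1+a)^j}-\varphi(1)^j\big|\le4\Delta,
\label{eq:phi}
\end{align}
where, for $y\ge0$ and a uniform angle $\vartheta$ independent of $\xi_1$,
\[
\varphi(y):=\E\Big[(1+\cos\vartheta)\exp\Big(i\epsilon\big(\cos(\vartheta+\sqrt y\,\xi_1)-e^{-1/2}\cos\vartheta\big)\Big)\Big].
\]

Expanding the exponential in $\epsilon$, we get
\[
\varphi(y)=1+\tfrac{i\epsilon}2\big(e^{-y/2}-e^{-1/2}\big)+\epsilon^2R(y).
\]
For fixed $\vartheta$, the Taylor remainder divided by $\epsilon^2$ is a function of $\sqrt y\,\xi_1$ whose derivatives of orders $0$ to $4$ are bounded by $C$. By the heat equation, $R,R',R''$ are therefore bounded by $C$ on $[0,\infty)$. Since $|\varphi-1|\le2\epsilon\le1/5$, we may take logarithms:
\[
\log\varphi(y)=\tfrac{i\epsilon}2\big(e^{-y/2}-e^{-1/2}\big)+\epsilon^2R_1(y),
\]
where $R_1,R_1',R_1''$ are again bounded by $C$. As $j\epsilon^2\le1$, we have $|\varphi(1)|^j\ge c$. Dividing \eqref{eq:phi} by $|\varphi(1)|^j$ gives $|\av{e^{itX}(1+U)}-1|\le C\Delta$, where
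\[
X:=\frac{\sqrt j}{20\sqrt e}\big(e^{-a/2}-1\big),\qquad U:=\exp\big(j\epsilon^2(R_1(1+a)-R_1(1))\big)-1 .
\]
Lemmas \ref{lem:calc}(a) and \ref{lem:plane} give $|\av U|+\av{|U|^2}\le C\Delta$. As $X$ does not depend on $t$, parts (b) and (c) of Lemma \ref{lem:calc} give $[X]\le C\Delta$. Finally,
\[
A=-2\sqrt{p\wedge k}\,\log\big(1+20\sqrt{e/j}\,X\big),\qquad 1\le j\le p\wedge k\le2j,
\]
so part (a) gives $[A]\le C\Delta$.
\end{proof}

\begin{lemma}[Complex Gaussian functions]\label{lem:B}
We have $[B]\le C\Delta$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, take
\[
\zeta:=\frac1{10}\Big(\frac1{k\tau}-\frac{it}{\sqrt{k\tau}}\Big),\qquad g(y):=e^{-\zeta|y|^2},\qquad\Xi:=e^{-\bar\zeta\tau|Z|^2}.
\]
Then $|g|,|\Xi|\le1$ and $k\tau|\zeta|^2\le1/50$. Also $\|g\|_{\Lip}\le|\zeta|/\sqrt{\Re\zeta}\le1$.

For fixed $x$, the pairs $((Gu)_l,Z_l)$, $l\le k$, are iid centered Gaussian. Their covariance matrix has diagonal $(\tau+b,1)$ and determinant $s$. Hence
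\[
\E[\Xi g(Gu)]=Q^{-k/2},\qquad Q:=1+2\zeta(\tau+b)+2\bar\zeta\tau+4|\zeta|^2\tau s .
\]
The branch is the principal one, because $\Re Q\ge1$ along the segment from $0$ to $\zeta$. The same computation with $b=0$ and $s=1$ gives $\E[\Xi P_1g(rZ)]=Q_0^{-k/2}$, where $Q_0:=1+4\tau\Re\zeta+4\tau|\zeta|^2\in[1,1+1/k]$. We have $Q/Q_0=1+\frac2k(X_t-i\lambda_tB)$, with
\[
X_t:=\frac1{Q_0}\Big(\frac b{10\tau}+2k\tau|\zeta|^2(s-1)\Big),\qquad\lambda_t:=\frac t{10Q_0}.
\]
Since $b\ge-\tau$ and $s\ge0$, we have $X_t\ge-1/4$.

Let $\Gamma:=|\xi|^2/k$, and let $\cM(y):=\E e^{-\Gamma y}=(1+2y/k)^{-k/2}$. On the half-plane $\Re y\ge-1/4$, both $\cM$ and $\cM''$ are bounded by $C$. Moreover $\cM(0)=1$ and $\cM'(0)=-1$. As $Q_0^{k/2}\le\sqrt e$, the inequality \eqref{eq:test} gives
\begin{align}
|\av{\cM(X_t-i\lambda_tB)}-1|\le C\Delta .
\label{eq:M}
\end{align}

By \eqref{eq:coords} and $2r\le\tau$, the variable $X_t$ is a linear combination of $a,\eta,\eta^2$ whose coefficients have absolute sum at most $1$. Lemma \ref{lem:plane} with $v=n$ gives $[a]+[\eta]\le C\Delta$. By Lemma \ref{lem:calc}(a), it follows that $[X_t]\le C\Delta$ and then that $|\av{\cM(X_t)}-1|\le C\Delta$. Comparing with the real part of \eqref{eq:M}, we obtain
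\[
\av{\E_\Gamma\, e^{-\Gamma X_t}\big(1-\cos(\Gamma\lambda_tB)\big)}\le C\Delta .
\]
On the event $\mathcal O:=\{|a|\le1,\ |\eta|\le1\}$ we have $X_t\le1$, and the complement of $\mathcal O$ has probability at most $C\Delta$. By continuity, $\lambda_t$ takes every value in $[0,1/20]$. Therefore
\[
\av{\mathbf 1_{\mathcal O}\,\E_\Gamma\, e^{-\Gamma}\big(1-\cos(\Gamma\lambda B)\big)}\le C\Delta\qquad\text{for all }\lambda\in[0,1/20].
\]
Averaging over $\lambda$ gives $\E[e^{-\Gamma}(\Gamma^2\wedge1)]\av{\mathbf 1_{\mathcal O}(B^2\wedge1)}\le C\Delta$. The first factor is positive for each $k$ and tends to $1/e$ as $k\to\infty$, so it is at least $c$. Thus $\av{B^2\wedge1}\le C\Delta$.

Finally, take $t=1$. Pointwise,
\[
\big|\cM(X_1-i\lambda_1B)-1+\sin X_1-i\sin(\lambda_1B)\big|\le C\big(X_1^2\wedge1+B^2\wedge1\big).
\]
With \eqref{eq:M}, this gives $|\av{\sin(\lambda_1B)}|\le C\Delta$, and so $[\lambda_1B]\le C\Delta$. Since $1/20\le\lambda_1\le1/10$, Lemma \ref{lem:calc}(a) completes the proof.
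\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $\mathcal Y$ be the compact convex set of tuples $y=(\alpha,\beta,v,V_1,V_2)$ with
\[
|\alpha|,|\beta|\le1,\qquad|v|\le\sqrt p,\qquad V_1,V_2\succeq0,\qquad\|V_1\|_{\HS}^2\le p,\qquad\Tr V_2\le p .
\]
Put $F_y:=A^2+B^2+\alpha A+\beta B+v\cdot w+w^\top(V_1+V_2)w$. Writing each norm in \eqref{eq:E} in its dual form gives
\[
\cE_p(h)=\max_{y\in\mathcal Y}\av{1-h+hF_y}.
\]
The set $\mathcal K:=\{x:|A|\le1\}$ is bounded. The functions $h$ with $0\le h\le\mathbf 1_{\mathcal K}$ form a weakly compact convex subset of $L_2$ of the law of $x$. On this set, $\av{1-h+hF_y}$ is affine and continuous in each of $h$ and $y$ separately. The minimax theorem \cite{Si} permits the exchange of minimum and maximum for such a function on a product of compact convex sets. Minimizing over $h$ pointwise, we get
\[
\cE_p\le\max_{y\in\mathcal Y}\av{\mathbf 1_{\mathcal K^c}+\mathbf 1_{\mathcal K}(1\wedge F_y)}.
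\]

Consider the five nonnegative quantities $A^2$, $B^2$, $(v\cdot w)^2$, $w^\top V_1w$, $w^\top V_2w$. Truncate each at $1$, and let $R_y$ be the sum. We claim that
\[
\mathbf 1_{\mathcal K^c}+\mathbf 1_{\mathcal K}(1\wedge F_y)\le\alpha\sin A+\beta\sin B+\sin(v\cdot w)+4R_y .
\]
If one of the five quantities is at least $1$, the right side is at least $1$. Otherwise $x\in\mathcal K$, and the claim follows from $|t-\sin t|\le t^2$. By Lemmas \ref{lem:plane}, \ref{lem:A} and \ref{lem:B}, the average of the right side is at most $C\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Since $|D_g|\le2$, statement 1 is equivalent to $\Delta_2^{\BL}\to0$. From \eqref{eq:E}, $\cE_2\le\cE_p\le(p/2)\cE_2$. So by Theorem \ref{thm:main}, statements 1 and 2 are both equivalent to $\cE_2\to0$.

If $\cE_2(h)\to0$ for some sequence of weights, then \eqref{eq:replica} and Markov's inequality give statement 3. Conversely, assume statement 3 and take $h=\mathbf 1\{|a|\le1,\ |B|\le1\}$. By \eqref{eq:replica} and bounded convergence, every term of $\cE_2(h)$ tends to zero.
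\end{proof}

\appendix
\section{Supplementary proofs for Section \ref{sec:upper}}\label{sec:app}

\subsection{Two classical inequalities}

The first is the Burkholder--Davis--Gundy inequality with the sharp order of constants \cite{Da}. A continuous martingale $M$ with $M_0=0$ and quadratic variation $[M]$ satisfies, for $p\ge2$,
\begin{align}
\|M_T\|_p\le C\sqrt p\,\big\|[M]_T^{1/2}\big\|_p\le C\sqrt p\,\big\|[M]_T\big\|_p^{1/2}.
\label{eq:BDG}
\end{align}

For the second, let $\gamma_k$ be the standard Gaussian measure on $\RR^k$. Let $T_\theta$ be the operator that multiplies Hermite polynomials of degree $j$ by $\theta^j$. For real $\theta\in[-1,1]$ it is given by $T_\theta f(z)=\E f(\theta z+\sqrt{1-\theta^2}\,\xi)$.

\begin{theorem}[Weissler \cite{We}, Epperson \cite{Ep}]\label{thm:lens}
Let $p\ge2$, and let $\theta\in\CC$ satisfy $(p-2)|\Im\theta|\le\sqrt{p-1}\,(1-|\theta|^2)$. Then $T_\theta$ is a contraction on $L_p(\gamma_k;\CC)$ for every $k$.
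\end{theorem}

See \cite[Sections 1.2 and 2.4]{IN} for this form of the condition. It holds throughout the open set
\[
\mathcal U:=\{\theta\in\CC:\sqrt p\,|\Im\theta|<1-|\theta|^2\}.
\]
The contraction extends to $\CC^d$-valued $f$: apply it to $\sum_i\omega_if_i$, with iid complex Gaussians $\omega_i$, and average the $p$-th powers. The map $\theta\mapsto T_\theta f$ is a polynomial when $f$ is a polynomial. By density and uniform boundedness, $T_\theta$ is thus a holomorphic family of operators on $L_p(\gamma_k;\CC^d)$ for $\theta\in\mathcal U$.

\subsection{Proof of Lemma \ref{lem:conc}}

Write $\lambda:=\|S\|_{\op}$, $s:=|v|^2$ and $\kappa:=v^\top Sv$. Then $\kappa\le2\lambda$ and $\int\kappa\ud\nu=\|S\|_{\HS}^2$. Let $W_t$ be a $k\times N$ matrix of independent Brownian motions with $W_1=G$. For each $x$, let $\phi_t,\psi_t,\chi_t$ be the value, gradient and Hessian of $P_{s(1-t)}f_x$ at the point $W_tv$. By It\^o's formula,
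\[
\mathrm d\phi_t=\psi_t\cdot(\mathrm dW_t\,v),\qquad\mathrm d\psi_t=\chi_t\,(\mathrm dW_t\,v).
\]
We work on $[0,T]$ with $T<1$. There all integrands are bounded, by \eqref{eq:bessel}. This justifies the stochastic Fubini theorem and shows that all norms below are finite.

\textbf{Step 1} (A weighted square function). Put
\[
J:=\int\kappa\int_0^T\big(s|\psi_t|^2+s^2(1-t)\|\chi_t\|_{\HS}^2\big)\ud t\ud\nu,\qquad\Phi_t:=2\phi_t^2+s(1-t)|\psi_t|^2 .
\]
It\^o's formula gives
\[
\mathrm d\Phi_t=\big(s|\psi_t|^2+s^2(1-t)\|\chi_t\|_{\HS}^2\big)\ud t+\zeta_t\cdot(\mathrm dW_t\,v),\qquad\zeta_t:=4\phi_t\psi_t+2s(1-t)\chi_t\psi_t .
\]
By \eqref{eq:bessel}, $0\le\Phi_t\le2$ and $|\zeta_t|\le7|\psi_t|$. Integrating against $\kappa\ud\nu$, we get $J\le2\|S\|_{\HS}^2+|M_T|$ for a martingale $M$ started at zero. By \eqref{eq:lin}, its quadratic variation satisfies
\[
[M]_T=\int_0^T\Big\|\int\kappa\,\zeta_tv^\top\ud\nu\Big\|_{\HS}^2\ud t\le49\lambda\int\kappa^2\int_0^T|\psi_t|^2\ud t\ud\nu\le C\lambda^2J .
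\]
By \eqref{eq:BDG}, $\|J\|_p\le2\|S\|_{\HS}^2+C\sqrt p\,\lambda\|J\|_p^{1/2}$. Therefore
\begin{align}
\|J\|_p\le C\big(\|S\|_{\HS}^2+p\lambda^2\big).
\label{eq:J}
\end{align}

\textbf{Step 2} (The quadratic variation of $F$). The martingale $F_t:=\int\phi_t\ud\nu$ is the conditional expectation of $F$ at time $t$. Its differential is the Hilbert--Schmidt inner product of $\mathrm dW_t$ with $V_t:=\int\psi_tv^\top\ud\nu$. At $t=0$ this is the matrix $V_0$ of the lemma. Thus $[F]_T=\int_0^T\|V_t\|_{\HS}^2\ud t$.

Next, $\mathrm dV_t=H_t(\mathrm dW_t)$, where $H_t$ is the symmetric operator on $k\times N$ matrices given by $H_t(X):=\int\chi_tXvv^\top\ud\nu$. Its quadratic form is $\int(Xv)^\top\chi_t(Xv)\ud\nu$, and \eqref{eq:bessel} gives $(1-t)\|\chi_t\|_{\HS}\le3$. Hence
\[
(1-t)\|H_t\|_{\op}\le3\lambda .
\]
With primes marking a second variable of integration, we also have
\[
\|H_t\|_{\HS}^2=\iint\Tr(\chi_t\chi_t')\,(v\cdot v')^2\ud\nu\ud\nu'\le\int\kappa\,\|\chi_t\|_{\HS}^2\ud\nu,
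\]
because $2\Tr(\chi\chi')\le\|\chi\|_{\HS}^2+\|\chi'\|_{\HS}^2$.

Apply It\^o's formula to $(1-t)\|V_t\|_{\HS}^2$, and discard its nonnegative value at time $T$. This gives
\[
[F]_T\le\|V_0\|_{\HS}^2+\int_0^T(1-t)\|H_t\|_{\HS}^2\ud t+M_T'\le\|V_0\|_{\HS}^2+4J+M_T',
\]
where $M'$ is the martingale with integrand $2(1-t)H_t(V_t)$. In particular $[M']_T\le36\lambda^2[F]_T$. Using \eqref{eq:BDG} as in Step 1, together with \eqref{eq:J}, we find
\[
\big\|[F]_T\big\|_p\le C\big(\|V_0\|_{\HS}^2+\|S\|_{\HS}^2+p\lambda^2\big).
\]

\textbf{Step 3} (Conclusion). By \eqref{eq:BDG} once more, $\|F_T-\E F\|_p$ satisfies the claimed bound, uniformly in $T<1$. Since $F$ is bounded, $F_T\to F$ in $L_p$ as $T\uparrow1$. \qed

\subsection{Proof of Lemma \ref{lem:taylor}}

We show that, for a small universal $\epsilon\le1/2$, the map $\Psi$ extends holomorphically to the ball $\{(\eta,a)\in\CC^2:|Y|<\epsilon\}$, with values in $L_p(\gamma_k;\CC^{1+k})$ and norm at most $C$. The lemma then follows with $\epsilon_0=\epsilon/2$ and $\Lambda$ the differential at the origin, by Cauchy's estimates on complex lines through the origin.

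\textbf{Step 1} (Complex heat kernels). Let $\tilde g:=(P_{1/4}g,\nabla P_{1/4}g)$. By \eqref{eq:bessel}, $|\tilde g|\le2$. For complex $\alpha,t$ with $\Re t>0$, define
\[
f_{\alpha,t}(z):=(2\pi t)^{-k/2}\int_{\RR^k}\tilde g(y)\exp\Big(-\frac1{2t}\sum_{l\le k}(y_l-\alpha z_l)^2\Big)\ud y .
\]
For real parameters $f_{\alpha,t}(z)=P_t\tilde g(\alpha z)$, so $\Psi(\eta,a)=f_{r+\eta,\,s-1/4}(Z)$. Integrating the modulus of the kernel gives
\[
|f_{\alpha,t}(z)|\le2\Big(\frac{|t|}{\Re t}\Big)^{k/2}\exp\Big(\frac{(\Im\alpha)^2|z|^2}{2\Re t}\Big).
\]
On the open set
\[
\Omega:=\Big\{(\alpha,t):\ \Re t>\frac18,\quad|\Im t|<\frac1{\sqrt k},\quad|\Im\alpha|<\frac1{4\sqrt{p\vee k}}\Big\},
\]
this is at most $C\exp(|z|^2/(4(p\vee k)))$. The $L_p(\gamma_k)$ norm of the last exponential is
\[
\Big(1-\frac p{2(p\vee k)}\Big)^{-k/(2p)}\le\sqrt e .
\]
For each $z$, the function $f_{\alpha,t}(z)$ is holomorphic in $(\alpha,t)$, and we have found a common majorant in $L_p$. Hence $(\alpha,t)\mapsto f_{\alpha,t}$ is holomorphic from $\Omega$ to $L_p$, with norm at most $C$.

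\textbf{Step 2} (The case $p\ge k$). If $|Y|<\epsilon$, then $|\eta|<\epsilon/\sqrt p$ and $|s-1|<2\epsilon/\sqrt k$. For small $\epsilon$ we therefore have $(r+\eta,s-1/4)\in\Omega$, and Step 1 gives the extension.

\textbf{Step 3} (The case $p<k$). Now $|Y|<\epsilon$ implies $|\eta|,|a|<\epsilon/\sqrt p$ and $|b|/\tau<\epsilon/\sqrt{k\tau}$. Using the principal square root, put
\[
\ell:=\sqrt{1+b/\tau},\qquad r_0:=\sqrt{\tau-\tfrac12},\qquad\alpha:=r_0\ell,\qquad t:=\frac{\ell^2}2-\frac14,\qquad\theta:=\frac{r+\eta}\alpha .
\]
These are holomorphic in $(\eta,a)$. Since $|\ell-1|\le|\ell^2-1|<\epsilon/\sqrt{k\tau}$, both $|\alpha-r_0|$ and $|t-1/4|$ are less than $\epsilon/\sqrt k$. So $(\alpha,t)\in\Omega$ for small $\epsilon$.

We next check that $\theta\in\mathcal U$. Let $\theta_0:=r/r_0$, so that $1-\theta_0^2=1/(2r_0^2)\ge1/(2\tau)$. We have
\[
\theta-\theta_0=\frac{\eta-r(\ell-1)}{r_0\ell},\qquad\eta-\frac{rb}{2\tau}=\frac{2\eta-ra}{2\tau},\qquad r\Big|\ell-1-\frac b{2\tau}\Big|\le\frac{Cr\epsilon^2}{k\tau}.
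\]
As $r\le\sqrt\tau$ and $k>p$, the last two relations give $|\eta-r(\ell-1)|\le C\epsilon/\sqrt{p\tau}$. Since $r_0\ge\sqrt{\tau/2}$ and $|\ell|\ge1/2$, it follows that
\[
|\theta-\theta_0|\le\frac{C\epsilon}{\tau\sqrt p}.
\]
For a small universal $\epsilon$, this gives $\sqrt p\,|\Im\theta|<1/(4\tau)\le1-|\theta|^2$, so $\theta\in\mathcal U$.

By Step 1 and Theorem \ref{thm:lens}, the map $(\eta,a)\mapsto T_\theta f_{\alpha,t}$ is holomorphic, with $L_p$ norm at most $C$. For real $(\eta,a)$ we have $T_\theta f_{\alpha,t}(z)=P_{t+\alpha^2(1-\theta^2)}\tilde g(\alpha\theta z)$. Here $\alpha\theta=r+\eta$ and
\[
t+\alpha^2(1-\theta^2)=\ell^2\tau-\tfrac14-(r+\eta)^2=s-\tfrac14 .
\]
So this map extends $\Psi$, as required. \qed

\end{document}
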